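# Selecting Features in Gaussian Sparse Polynomial Regression Using Iterated Screening, with Matching Statistical Query Bounds for Weak Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse polynomial regression usually begins by screening the features with a linear model. Huang et al. proved that the linear LASSO selects the right features if each has a linear effect and the design is irrepresentable. We remove both requirements for Gaussian designs with an unknown, well-conditioned covariance, by iterating a different screening step. Let the regression function be any polynomial of fixed degree $d$ in $s$ out of $p$ features, each of strength at least $\alpha$, and let $\sigma$ be the noise level. For each $1\le k<d$, our algorithm selects exactly the relevant features in time $O(n(p^k+\mathrm{poly}(s)))$. For weak signals, $\sigma/\alpha\ge s^d$, its sample size $n$ is $s^{2(d-k-1)}(\sigma/\alpha)^4$ if $k\le d-3$ and $(\sigma/\alpha)^4$ otherwise, up to logarithms. For all $d$ and $k$, we prove that these orders are optimal among statistical query algorithms making at most $p^{k+1/2}$ queries, when $p$ is large. For $k=1$ and even $d\ge4$, our upper and lower bounds match at every noise level.

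## 1 Introduction

An instrumented program yields hundreds of features, such as loop counts and branch counts. Its execution time is often close to a low-degree polynomial in a few of them. A degree-$d$ expansion of all $p$ features has about $p^d$ terms, so one would like to find the relevant features before expanding.

SPORE-LASSO, due to Huang et al. [11], does this with a linear LASSO. Their Theorem 3.1 treats a deterministic design and a response $f(X_S)+\epsilon$, with $p$ and $|S|$ fixed. It states that some penalty selects exactly $S$ with probability tending to one. Its main hypotheses are that every relevant feature has a nonzero coefficient in the linear projection of $f$ (their Condition 3), that the remainder is nearly uncorrelated with the other features (Condition 4), and that the design is irrepresentable (Condition 5). For centered Gaussian features, Condition 3 already excludes $f=x_1x_2$.

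In this paper we ask how many observations a fast method needs if it must work for *every* polynomial of degree $d$. We consider Gaussian features with an unknown, well-conditioned covariance, and we let $p$ and $s$ grow. An integer $k$ sets the computing budget, which is about $p^k$ per observation. For $1\le k<d$, put

$$
\ell=\begin{cases}d-k,&k\ne d-2,\\ 1,&k=d-2.\end{cases}\tag{1}
$$

Theorem 3.1 shows that, up to logarithms,

$$
s^d(1+\sigma^2/\alpha^2)+s^{2\ell-2}(s+\sigma^2/\alpha^2)^2
$$

observations suffice for exact selection. No linear effect, heredity or irrepresentability is needed. Theorem 4.1 shows that statistical query algorithms cannot improve on the second term without about $p^{k+1}$ queries, if $\sigma/\alpha\ge s^d$, or if $k=1$ and $d$ is even.

Our hypotheses and those of [11] are not nested. They allow a deterministic design, and our guarantee concerns a new screening step rather than the linear LASSO.

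**Related Work.** Later analyses of the linear LASSO cover nonlinear targets [21], Gaussian single-index models [17] and Gaussian quadratic models [10]. They find features through their linear effects.

The idea of correlating features with a *squared* response is not ours. Andoni et al. [1], whose work is closest to our upper bound, use it to learn sparse polynomials of independent features in polynomial time. Fan et al. [6] use it for quadratic models with dependent features, assuming a lower bound on the marginal correlations. We derive the required marginal signal for every degree and show that its order is optimal. Chen and Meka [4] learn noiseless low-rank polynomials from a sample that is nearly linear in $p$. Our fitting step is a form of iterative thresholding [3], which Yang et al. [20] combined with a fast search for interactions.

For lower bounds, Joshi et al. [14] determine the power of $p$ in the query complexity of a fixed sparse function. Their constants depend on the function and on $s$, and that dependence is our subject. A barrier of the form $(s+\sigma^2/\alpha^2)^2$ is known for mixed sparse linear regression [2]. We follow the moment-matching strategy of [5], with the added constraint that the hard regression function has fixed degree. To our knowledge, the exponents (1) are new.

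## 2 Overview of the Method

The method maintains a polynomial fit on $O(s)$ features and a bound $\rho$ on its error. Each round has four parts.

First, *screening* correlates the residual with terms that involve at most $k$ features. It also correlates the squared residual with polynomials in a single feature.

Second, *fitting* takes a soft-thresholded gradient step over the expansion of the retained features.

Third, *pruning* removes features whose coefficients are small.

Finally, $\rho$ is reduced by a constant factor. One round may miss relevant features, but it finds enough of them to reduce the error. The others become visible as the residual shrinks.

## 3 Sparse Polynomial Regression Model

We observe $n$ independent copies of

$$
Y=f(X_S)+\epsilon,\qquad X\sim N(0,\Sigma)\text{ in }\mathbb R^p,\qquad E[\epsilon\mid X]=0,
$$

with $p\ge2$ and $f$ square integrable. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random variable and the Euclidean norm of a tensor.

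Let $g$ be the $L^2$ projection of $f$ on the polynomials of degree at most $d$. It depends only on $X_S$, because conditioning on $X_S$ preserves this space of polynomials.

### 3.1 Screening Statistics

For a symmetric matrix $A$ and an ordered tuple $J=(j_1,\dots,j_e)$, define the Wick polynomial

$$
H^A_J(x)=(e!)^{-1/2}\exp\Big(-\tfrac12\sum_{a,b}A_{ab}\partial_a\partial_b\Big)\,x_{j_1}\cdots x_{j_e}.
$$

For a family $\theta=(\theta_0,\dots,\theta_d)$ of symmetric tensors of orders $0,\dots,d$, let $H^A(\theta)=\sum_J\theta_JH_J^A$. Write $\theta_e[j]$ for the slice of $\theta_e$ with first index $j$. We abbreviate $H=H^\Sigma$ and $\hat H=H^{\hat\Sigma}$, where $\hat\Sigma$ estimates $\Sigma$ entrywise. Let $h_q$ be the orthonormal Hermite polynomial of degree $q$.

Given the residual $R=Y-\hat H(\theta)$, the statistics $\hat M_J$ and $\hat Q_{jq}$ estimate

$$
E[R\hat H_J]\qquad\text{and}\qquad E[R^2h_q(X_j)],\quad 1\le q\le2d.
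$$

All estimates, including $\hat\Sigma$, are medians of means and are computed only when needed.

### 3.2 Iterated Screening

The algorithm uses two small constants $c_1,c_2$ and the parameters $s,\alpha,V,\kappa$ of the conditions below. Put $\eta=\kappa^{-d}$ and $\mu=\eta^2/8$. For a radius $\rho$, put

$$
s_\rho=\min\{s,\max(1,\rho^2/\alpha^2)\},\qquad \nu=c_1\rho^2s_\rho^{-\ell},\qquad\lambda=c_2\rho s^{-d/2}.
$$

Let $\rho_e=c_1\rho/\sqrt s$ if $e\le k=d-2$, and $\rho_e=\rho$ otherwise.

---
**Algorithm 1** Iterated screening

**Input:** data, integers $1\le k\le d$, parameters $s,\alpha,V,\kappa$, failure probability $\delta$
**Output:** feature set $\hat S$, polynomial $\hat g$

Set $\theta=0$ and $\rho=V\sqrt s/c_2$. Split the data into equal batches, one for $\hat\Sigma$ and one for each round. While $\rho>c_1\alpha$:

1. **Screen** (omit if $k=d$). Let $B$ consist of the features occurring in $\theta$, the features $j$ with some $|\hat Q_{jq}|>\nu$, and the features of each tuple $J$ that has length at most $d$, at most $k$ distinct indices, and $|\hat M_J|>\lambda$.
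2. **Fit.** Set $D_J=\mathrm{sign}(\hat M_J)(|\hat M_J|-\lambda)_+$ if $J$ has length at most $k$ or all its indices lie in $B$. Set $D_J=0$ otherwise. Let $\tilde\theta=\theta+\eta D$.
3. **Prune.** For each $e\ge1$, zero all entries of $\tilde\theta_e$ that involve a feature $j$ with $\|\tilde\theta_e[j]\|\le\mu\rho_e/\sqrt{ds}$. Call the result $\theta$.
4. Replace $\rho$ by $(1-\mu)\rho$.

Return $\hat S=\{j:\max_{e\ge1}\|\theta_e[j]\|>\rho\}$ and $\hat g=\hat H(\theta)$.

---

We analyze the algorithm under four conditions:

1. $\Sigma_{jj}=1$ for all $j$;
2. $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$;
3. $|S|\le s$, $\|g\|\le V$, and $\|\partial_jg\|\ge\alpha>0$ for all $j\in S$;
4. $E(Y-g)^4\le3\sigma^4$; moreover, if $k<d$, then $f=g$ and $\epsilon$ is independent of $X$.

**Theorem 3.1.** *There are constants $c_1,c_2,C$, depending only on $d$ and $\kappa$, with the following property. Let $L=\log(\mathrm e+sV/\alpha)$ and*

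$$
n_*=s^d\Big(1+\frac{\sigma^2}{\alpha^2}\Big)+s^{2\ell-2}\Big(s+\frac{\sigma^2}{\alpha^2}\Big)^2,
$$

*where the second term is omitted if $k=d$. Suppose that Conditions 1–4 hold and $n\ge Cn_*L\log(pL/\delta)$. Then, with probability at least $1-\delta$, Algorithm 1 returns $\hat S=S$ and $\|\hat g-g\|\le\alpha$, using at most $Cn(p^k+s^{2d^2})$ arithmetic operations.*

**Remark.** Condition 1 is a normalization. Condition 2 concerns the whole covariance, but it does not imply irrepresentability. When $f$ is a polynomial of degree at most $d$, Condition 3 only quantifies that each feature in $S$ occurs in $f$.

The case $d=k=1$ allows non-polynomial $f$, and our Condition 3 is then the population form of Condition 3 in [11]. The population form of their Condition 4 is automatic for Gaussian designs. The new content of the theorem is the range $k<d$. The proof is in Part A of the supplementary material.

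## 4 Optimality Results

We compare Algorithm 1 with all statistical query algorithms [8]. Such an algorithm adaptively submits functions $\phi(X,Y)\in[0,1]$. If $z=E\phi$, the oracle $\mathrm{VSTAT}(n)$ may return any number within

$$
\max\{1/n,\sqrt{z(1-z)/n}\}
$$

of $z$. Thus $n$ plays the role of the sample size. Algorithm 1 uses the data only to estimate means, and this oracle supplies real-valued means with logarithmic overhead [7].

**Theorem 4.1.** *Let $1\le k<d$. There are constants $c,C,s_0>0$, depending only on $d$, with the following property. Let $s\ge s_0$, $p\ge2s$ and $\alpha,\sigma>0$. Suppose that*

*(a) $\sigma/\alpha\ge s^d$, or*

*(b) $k=1$ and $d$ is even.*

*Take $\Sigma=I$ and independent noise $\epsilon\sim N(0,\sigma^2)$. Then some polynomial $f$ of degree at most $d$ satisfies Condition 3 with $V=C\sqrt s\,\alpha$ and is hard in the following sense. Place its variables uniformly at random among the $p$ features, and let*

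$$
1\le n\le c\,s^{2\ell-2}(s+\sigma^2/\alpha^2)^2.
$$

*Any algorithm that finds $S$ with probability at least $2/3$ against every $\mathrm{VSTAT}(n)$ oracle makes at least $p^{k+1}/(2sn(1+\alpha/\sigma))^C$ queries.*

The proof is in Parts B–D of the supplementary material.

**Weak Signals.** Under (a), $n_*$ has order $s^{2\ell-2}(\sigma/\alpha)^4$. Once $p$ exceeds a fixed power of $2sn(1+\alpha/\sigma)$, this order cannot be improved with $p^{k+1/2}$ queries. For time linear in $p$, the optimal powers of $s$ are:

| Degree $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Power of $s$ | 0 | 0 | 4 | 6 | 8 |

In this regime the cubic models used in [11] cost no more than quadratic ones.

**All Noise Levels.** For $k=1$ and even $d\ge4$, the second term of $n_*$ always dominates. Both theorems then give the order $s^{2d-4}(s+\sigma^2/\alpha^2)^2$.

**Scope.** Theorem 4.1 is not an information-theoretic bound. It also does not cover methods outside the query model, such as correlation search by fast matrix multiplication [18].

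## 5 Conclusion

For well-conditioned Gaussian designs, screening in time linear in $p$ can find all features of any polynomial of fixed degree. For weak signals, we determined up to logarithms the sample size that statistical query methods need at each budget $p^k$ with $k<d$. For stronger signals, our bounds match when $k=1$ and $d\ge4$ is even, and we leave the general case open.

# Supplementary Material

## A Proof of Theorem 3.1

Put $K=1+d^2/\mu^2$. We choose constants $\zeta,c_0,c_1,c_2,c_3$ in this order, each sufficiently small given $d,\kappa$ and its predecessors. Generic constants $C$ depend only on $d$ and $\kappa$. Before Section A.5 they do not depend on $c_0,\dots,c_3$.

### A.1 Gaussian preliminaries

We use two facts from [13].

- A Gaussian polynomial $P$ of degree $m$ satisfies $\|P\|_q\le(q-1)^{m/2}\|P\|$ for $q\ge2$ (hypercontractivity).
- If $r=H(\theta)$, the order-$e$ tensor $M_e(r)=(E[rH_J])_J$ equals $\Sigma^{\otimes e}\theta_e$ (Wick's formula).

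The spectrum of $\Sigma^{\otimes e}$ lies in $[\eta,1/\eta]$, and $\|r\|^2=\sum_e\langle\theta_e,M_e(r)\rangle$. Hence $\|r\|$ is comparable to $|\theta|:=\max_e\|\theta_e\|$. If $r$ depends only on $X_U$, then $\theta$ is supported on $U$, and Cauchy–Schwarz gives

$$
\eta\sum_e\|M_e(r)\|^2\le\|r\|^2\le\eta^{-1}\sum_e\|M_e(r)_U\|^2.\tag{2}
$$

Here the subscript $U$ restricts all indices to $U$.

Differentiation gives $\partial_jH^A(\theta_e)=\sqrt e\,H^A(\theta_e[j])$. For $\mathcal D_j=\sum_a\Sigma_{aj}\partial_a$, it follows that

$$
M_{e-1}(\mathcal D_jr)=\sqrt e\,M_e(r)[j].\tag{3}
$$

Assume from now on that

$$
\max_{a,b}|\hat\Sigma_{ab}-\Sigma_{ab}|\le\tau:=c_3s^{-d/2}.\tag{4}
$$

Let $\theta$ be supported on $U$, with $|U|\le Ks$. Then $\hat H(\theta)=H(\theta')$ for some $\theta'$ supported on $U$. If $d=1$, then $\theta'=\theta$.

In general, expanding $\exp(\frac12\sum(\Sigma-\hat\Sigma)_{ab}\partial_a\partial_b)$ expresses $\theta'-\theta$ as a bounded combination of contractions of $\theta$ with one or more copies of $(\Sigma-\hat\Sigma)_{UU}$. This matrix has Frobenius norm at most $|U|\tau$. Thus, for $d\ge2$,

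$$
|\theta'-\theta|\le Cc_3s^{1-d/2}|\theta|.\tag{5}
$$

In particular, $\|\hat H(\theta)\|$ is comparable to $|\theta|$. The same expansion gives $\|\hat H_J-H_J\|\le C\tau$.

### A.2 The signal in one feature

**Lemma A.1.** *There is $c=c(d)>0$ with the following property. Let $1\le\ell\le d$ and $0<b\le1$. Let $r_0,\dots,r_d$ be vectors in a real Hilbert space such that*

$$
\sum_m\|r_m\|^2\le1,\qquad\sum_mm\|r_m\|^2\ge b^2,\qquad\|r_m\|\le cb^m\quad(m>\ell).
$$

*Then $G(t)=\|\sum_mh_m(t)r_m\|^2$ has a Hermite coefficient of some order $1\le q\le2d$ with absolute value at least $cb^{2\ell}$.*

*Proof.* Write $\sum h_m(t)r_m=\sum t^ma_m$. Each $a_m$ is a fixed combination of $r_m,r_{m+2},\dots$, and conversely. Therefore $\|a_m\|\le C$ for all $m$, $\|a_m\|\le Ccb^m$ for $m>\ell$, and $\max_{m\ge1}\|a_m\|\ge b/C$.

For small $c$ this maximum is attained at some $m\le\ell$. Hence

$$
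\beta:=\max_{1\le m\le\ell}\|a_m\|^{1/m}\ge b/C.
$$

Put $v_m=a_m/\beta^m$. Then $\|v_0\|\le C$, $\max_{1\le m\le\ell}\|v_m\|=1$, and $\|v_m\|\le Cc$ for $m>\ell$.

The polynomial $\|\sum_{m\le\ell}t^mv_m\|^2$ is nonconstant, since its leading coefficient is the squared norm of the last nonzero $v_m$. The possible Gram matrices of $(v_0,\dots,v_\ell)$ form a compact set. So for some $1\le q\le2\ell$, its coefficient of $t^q$ has absolute value at least $c'(d)>0$. Including the terms $m>\ell$ changes this coefficient by at most $Cc\le c'/2$.

Since $G(t)=\|\sum(\beta t)^mv_m\|^2$, the coefficient of $t^q$ in $G$ has absolute value at least $c'\beta^q/2\ge b^{2\ell}/C$. It is a fixed combination of the Hermite coefficients of orders $q,\dots,2d$. ∎

### A.3 One screening step

Write $g=\hat H(\theta^*)$. Let $A$ be the set of features occurring in the current $\theta$, and let $U=S\cup A$. We prove by induction that

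$$
\|\theta_e^*-\theta_e\|\le\rho_e\quad(0\le e\le d),\qquad|U|\le Ks.\tag{6}
$$

This holds initially, because $|\theta^*|\le CV$.

Put $\Delta=\theta^*-\theta$, $r=\hat H(\Delta)=H(\Delta')$ and $M=M(r)$. The case $k=d-2$ requires $d\ge3$, so in all cases (5) gives

$$
\|\Delta'_e-\Delta_e\|\le\zeta\rho_e,\qquad\|r\|\le C_0\rho,\tag{7}
$$

with $C_0\ge1$.

The variable $Y-g$ is orthogonal to every $\hat H_J$. Therefore $|E[R\hat H_J]-M_J|\le C\rho\tau\le\lambda/4$. When $k<d$, Condition 4 also gives $E[R^2h_q(X_j)]=Q_{jq}:=E[r^2h_q(X_j)]$. Assume that

$$
|\hat M_J-M_J|\le\lambda/2\ \text{ for all }J,\qquad|\hat Q_{jq}-Q_{jq}|\le\nu/2\ \text{ for all }j,q,\tag{8}
$$

where the second requirement is dropped if $k=d$.

**Claim.** If $k<d$ and $j\notin B$, then $\|\mathcal D_jr\|\le c_0\rho/\sqrt{s_\rho}$.

Suppose not. Write $X=X_j\Sigma_{\cdot j}+Z$, with $Z$ independent of $X_j$, and expand $r=\sum_mh_m(X_j)r_m(Z)$. The operator $\mathcal D_j$ differentiates in $X_j$ with $Z$ fixed. Hence

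$$
\|\mathcal D_jr\|^2=\sum_m m\|r_m\|^2,\qquad\|r_m\|\le\|\mathcal D_j^mr\|,\qquad\|\mathcal D_j^2r\|\le\sqrt d\,\|\mathcal D_jr\|.
$$

*Case $k\ne d-2$.* Let $m>\ell=d-k$. A tuple of length at most $d$ containing $m$ copies of $j$ has at most $k$ distinct indices. Since $j\notin B$, its entry in $M$ has absolute value at most $2\lambda$. Applying (2) and (3) to $\mathcal D_j^mr$ gives

$$
\|r_m\|\le C\lambda s^{(d-m)/2}=Cc_2\rho s^{-m/2}.
$$

For small $c_2$, Lemma A.1 applies to the vectors $r_m/(C_0\rho)$, with $b=c_0/(C_0\sqrt{s_\rho})$. So some $|Q_{jq}|$ is at least $c\rho^2b^{2\ell}$. This exceeds $2\nu$ for small $c_1$, contradicting $j\notin B$.

*Case $k=d-2$.* Gaussian integration by parts gives

$$
\sqrt2\,Q_{j2}=E[\mathcal D_j^2(r^2)]=2\|\mathcal D_jr\|^2+2E[r\,\mathcal D_j^2r].
$$

The polynomial $\mathcal D_j^2r$ has degree at most $k$. By (6) and (7), the projection of $r$ on such polynomials has norm at most $Cc_1\rho/\sqrt s$. For small $c_1$ we obtain

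$$
\sqrt2\,Q_{j2}\ge\|\mathcal D_jr\|^2\ge c_0^2\rho^2/s_\rho>2\sqrt2\,\nu.
$$

This again contradicts $j\notin B$, and the claim follows.

For $j\in S\setminus A$ we have $\partial_jr=\partial_jg$. Therefore

$$
\alpha^2|S\setminus A|\le\sum_j\|\partial_jr\|^2\le C\rho^2.
$$

Since $A\subset B$, this gives $|U\setminus B|\le Cs_\rho$. By (2), (3) and the claim, the entries of $(M_e)_U$ with an index outside $B$ have total squared norm at most

$$
e\sum_{j\in U\setminus B}\|M_e[j]\|^2\le\eta^{-1}\sum_{j\in U\setminus B}\|\mathcal D_jr\|^2\le Cc_0^2\rho^2.\tag{9}
$$

### A.4 Fitting and pruning

By (8), $|D_J|\le|M_J|$ for all $J$. Also $|D_J-M_J|\le2\lambda$ for every tuple examined in Step 2. Tuples are omitted only in orders $e>k$, where $\rho_e=\rho$ and (9) applies. For small $c_2$ we have $2\lambda(Ks)^{e/2}\le\zeta\rho_e/2$, and so

$$
\|(D_e-M_e)_U\|\le\zeta\rho_e.
$$

Now $\Delta_e'$ is supported on $U$, and $M_e=\Sigma^{\otimes e}\Delta'_e$. Thus $\langle\Delta'_e,M_e\rangle$ is at least both $\eta\|M_e\|^2$ and $\eta\|\Delta'_e\|^2$. It follows that

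$$
\begin{aligned}
\|\Delta'_e-\eta D_e\|^2
&\le\|\Delta'_e\|^2-2\eta\langle\Delta'_e,M_e\rangle+\eta^2\|M_e\|^2+2\zeta\rho_e\|\Delta'_e\|\\
&\le(1-\eta^2)\|\Delta'_e\|^2+2\zeta\rho_e\|\Delta'_e\|.
\end{aligned}
$$

Since $\sqrt{1-\eta^2}\le1-4\mu$, a small $\zeta$ and (7) give

$$
\|\tilde\theta_e-\theta^*_e\|\le(1-2\mu)\rho_e.
$$

Zeroing an entry outside $S^e$ cannot increase the error. The entries zeroed inside $S^e$ have squared norm at most $es\cdot\mu^2\rho_e^2/(ds)\le\mu^2\rho_e^2$. So the new error is at most $(1-\mu)\rho_e$.

Also $\sum_{j\notin S}\|\tilde\theta_e[j]\|^2\le\rho_e^2$. Thus at most $ds/\mu^2$ features outside $S$ survive in each order. This proves (6) for the next round.

At termination, $\rho\le c_1\alpha$ and $\|\hat g-g\|\le C_0\rho\le\alpha$. If $j\notin S$, then $\theta_e^*[j]=0$ for all $e$, so $j\notin\hat S$. If $j\in S$, then

$$
\alpha\le\|\partial_jg\|\le C\max_e\|\theta^*_e[j]\|.
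$$

Hence $\max_e\|\theta_e[j]\|\ge\alpha/C-\rho>\rho$. Thus $\hat S=S$.

### A.5 Sample size and running time

Given $N\ge C\log(1/\gamma)$ independent observations of variance $v$, the median of means has error at most $C\sqrt{v\log(1/\gamma)/N}$ with probability at least $1-\gamma$ [16].

Condition on the earlier batches and on (6). By hypercontractivity and Condition 4,

$$
\mathrm{Var}(R\hat H_J)\le C(\rho^2+\sigma^2),\qquad\mathrm{Var}(R^2h_q(X_j))\le C(\rho^2+\sigma^2)^2,
$$

the latter when $k<d$. In every executed round, $\rho>c_1\alpha$ and $s_\rho/\rho^2\le C/\alpha^2$. Therefore each of

$$
\tau^{-2},\qquad\frac{\rho^2+\sigma^2}{\lambda^2},\qquad\frac{(\rho^2+\sigma^2)^2}{\nu^2}=c_1^{-2}s_\rho^{2\ell-2}\Big(s_\rho+\frac{\sigma^2s_\rho}{\rho^2}\Big)^2
$$

is at most $Cn_*$. There are $O(L)$ rounds, each with $O(p^d)$ possible statistics, and there are $p^2$ covariance entries. A union bound gives (4), and (8) in all rounds, with probability at least $1-\delta$.

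By (2), at most $Cs^d$ tuples have $|M_J|\ge\lambda/2$. The Gram matrix of $(h_q(X_j))_j$ is $(\Sigma_{ij}^q)$, a principal submatrix of $\Sigma^{\otimes q}$. Hence

$$
\sum_jQ_{jq}^2\le\kappa^q\|r^2\|^2\le C\rho^4,
$$

and at most $Cs^{2\ell}$ features have some $|Q_{jq}|\ge\nu/2$. So $|B|\le Cs^{2d}$. Each round computes $O(p^k+s^{2d^2})$ statistics and covariance entries, each in time linear in the batch size. The residual costs $O(s^d)$ operations per observation. ∎

## B A Query Lower Bound

From now on the features are independent standard Gaussians, and constants depend only on $d$. Write $\mathrm{hel}(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$. The next lemma uses an orthogonal decomposition of the queries, as in [14].

**Lemma B.1.** *Let $F$ be a function of between $1$ and $s$ variables, with $EF^2\le B$. Let $Y=F+\epsilon$, with independent $\epsilon\sim N(0,1)$, and let $p\ge2s\ge4$. Suppose there is a law $\pi$ such that, for every set $T$ of at most $k$ variables,*

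$$
\mathrm{hel}\big(\mathrm{law}(X_T,Y),\ \mathrm{law}(X_T)\otimes\pi\big)\le\frac1{20\sqrt n}.\tag{10}
$$

*If the variables of $F$ are placed uniformly at random, finding them with probability $2/3$ takes at least $p^{k+1}/(2sn(1+B))^C$ queries to $\mathrm{VSTAT}(n)$.*

*Proof.* Let $P$ be the law of $(X,Y)$ and $Q$ the product of the laws of $X$ and $Y$. The law $Q$ does not depend on the placement.

Fix a query $\phi$. Under $Q$, take its orthogonal Hoeffding decomposition in $X$, namely $\phi=\sum_A\phi_A(X_A,Y)$. Then $\sum_A\|\phi_A\|_Q^2\le1$, and

$$
\phi^T:=E_Q[\phi\mid X_T,Y]=\sum_{A\subset T}\phi_A.
$$

Put $M=2\sqrt{n(1+B)}$ and $a=1/(8n\sqrt M)$. Let $\Omega$ be the union of the sets $A$ with $|A|\le k$ and $\|\phi_A\|_Q^2>a^2/(s+1)^k$. Then $|\Omega|\le k(s+1)^k/a^2$.

A fixed set of size greater than $k$ lies in $S$ with probability at most $(s/p)^{k+1}$. By a union bound and Markov's inequality, outside an event of probability

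$$
\varepsilon:=(|\Omega|^{k+1}+a^{-2})(s/p)^{k+1},
$$

the set $T=S\cap\Omega$ has at most $k$ elements and $\sum_{A\subset S,|A|>k}\|\phi_A\|_Q^2\le a^2$. Then $\psi=\phi^S-\phi^T$ satisfies $\|\psi\|_Q^2\le2a^2$ and $|\psi|\le1$.

The conditional density of $Y$ given $X$ is at most $1/2$. Thus $E_Q[(dP/dQ)^2;|Y|\le M]\le M$. Since $E_P\phi=E_P\phi^S$, Cauchy–Schwarz and Markov's inequality give

$$
|E_P\phi-E_P\phi^T|\le a\sqrt{2M}+(1+B)/M^2\le1/(2n).
$$

By (10) for $T$ and for the empty set, the laws of $(X_T,Y)$ under $P$ and $Q$ are within Hellinger distance $h=1/(10\sqrt n)$. Put $x=E_P\phi^T$. The triangle inequality in $L^2$ gives $|\sqrt x-\sqrt{E_Q\phi}|\le h$, and likewise for $1-\phi$. Hence

$$
|x-E_Q\phi|\le h\big(2\sqrt{\min(x,1-x)}+h\big).
$$

If $t$ is the tolerance of the query, then $\min(x,1-x)\le2.5nt^2$. The last bound is therefore less than $t/2$. So $E_Q\phi$ is a valid answer.

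Let the oracle answer $E_Q\phi$ whenever this is valid. In the run that receives only these answers, the queries and output are independent of the placement. Its output equals $S$ with probability at most $1/p\le1/3$. An algorithm with $q$ queries thus succeeds with probability at most $1/3+q\sup_\phi\varepsilon$, which proves the lemma. ∎

## C Polynomials That Hide Their Features

Let $N$ be a large power of two. Divide the variables into blocks $x_b\in\mathbb R^N$, and put $u_b=\|x_b\|^2/N$ and $w_b=u_b-1$. Every fixed moment of $\sqrt Nw_b$ is bounded.

**Proposition C.1.** *Let $k,\ell\ge1$ and $\ell\ne2$. For large $N$ there is a polynomial $F$ of degree at most $k+\ell$, in at most $(k+1)(k+2)N$ variables, with $\|F\|\le C$ and $\|\partial_jF\|^2\ge1/(2N)$ for each of its variables. For some $v\in\{1,k+2\}$ and all $|T|\le k$, it satisfies*

$$
E[F\mid X_T]=0,\qquad\|E[F^2\mid X_T]-v\|\le CN^{-\ell}.\tag{11}
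$$

We multiply multilinear forms by polynomials in $w$ that flatten their conditional variance.

### C.1 Multilinear forms

The quadratic phases below come from constructions of uniform quantum states; see [9].

**Lemma C.2.** *Given $m<N$ blocks and $M\le N$, there are forms $P_1,\dots,P_M$, linear in each block, such that*

$$
E[P_cP_{c'}\mid X_T,u]=\mathbf 1\{c=c'\}\,u_1\cdots u_m\tag{12}
$$

*whenever $T$ has at most $m-1$ coordinates in these blocks. For $c=c'$, it may have $m$ coordinates in them.*

*Proof.* Index coordinates and forms by elements of the field $\mathbb F_N$, and let $\chi(a)=(-1)^{\mathrm{Tr}\,a}$. Choose distinct $t_0,\dots,t_m\in\mathbb F_N$, and put $\Lambda_{ab}=1/(t_a+t_b)$ for $a\ne b$. With $i_0=c$, set

$$
P_c=N^{-m/2}\sum_{i_1,\dots,i_m}\chi\Big(\sum_{0\le a<b\le m}\Lambda_{ab}i_ai_b\Big)\prod_{b=1}^mx_{b,i_b}.
$$

Given $(X_T,u)$, the blocks are independent. The second-moment matrix of block $b$ has trace $Nu_b$. It is scalar if $T$ misses the block, and diagonal if $T$ meets it once.

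Let $I$ be the set of missed blocks and $A$ the set of blocks met at least twice. Counting coordinates gives $|I|\ge|A|+1$ under the first hypothesis, and $|I|\ge|A|$ under the second.

In the expansion of (12), only pairs of indices $i,i'$ that agree outside $A\cup\{0\}$ contribute. Summing over their common indices in $I$ gives zero unless

$$
\sum_{a\in A\cup\{0\}}\Lambda_{ba}(i_a+i_a')=0\qquad(b\in I).
$$

This system has a Cauchy matrix. It has full column rank, after we drop column $0$ when $c=c'$. So only $i=i'$ and $c=c'$ survive. These terms sum to $N^{-m}$ times the product of the traces. ∎

The forms are affine in each $X_j$. Taking $T=\{j\}$ in (12), averaging over $u$ and comparing coefficients of $X_j^2$ gives $\|\partial_jP_c\|^2=1/N$. For $m\ge2$ it also gives

$$
\Big\|\partial_j\sum_cq_cP_c\Big\|^2=\frac1N\sum_cq_c^2\qquad(q_c\in\mathbb R).\tag{13}
$$

### C.2 Sums of squares and conditioning

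Put $r=\lfloor(\ell-1)/2\rfloor$. Call a polynomial *interior* if it lies in the interior of the cone of sums of squares of degree at most $2r$ in its variables. A bounded member of this cone is a sum of boundedly many squares with bounded coefficients. We need two interior polynomials.

The first is the degree-$2r$ Taylor polynomial $R_0(w)$ of $\prod_{b=1}^{k+1}(1+w_b)^{-1}$. As in a well-known probabilistic proof of Hunter's theorem [12],

$$
R_0(w)=\frac1{(2r)!}E\Big(E_0-\sum_bw_bE_b\Big)^{2r},
$$

where the $E_b$ are independent standard exponentials. The coefficients of $(E_0-\sum w_bE_b)^r$ are linearly independent random variables. So $R_0$ has a positive definite Gram matrix and is interior.

The second, for $r\ge1$, is $1+\sum_bw_b^{2r}$ in any fixed number of variables; compare [15]. If it were not interior, then after homogenization some nonzero linear functional $\mathcal L$ would be nonnegative on squares and zero on all pure powers. For an exponent $c$ of degree $r$ with $c_a,c_b\ge1$ and $a\ne b$, Cauchy–Schwarz gives

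$$
\mathcal L(w^{2c})^2\le\mathcal L(w^{2(c+e_a-e_b)})\,\mathcal L(w^{2(c-e_a+e_b)}).
$$

If $\max_c\mathcal L(w^{2c})$ were positive, a maximizer with largest $\sum c_b^2$ would therefore be a pure power. So all these values vanish. Cauchy–Schwarz then gives $\mathcal L=0$, a contradiction.

For a polynomial $W$ in the $w_b$, define

$$
(\mathcal AW)(y)=EW(y+\xi),
$$

where the $\xi_b$ are independent copies of $\chi^2_{N-k}/N-1$. On polynomials of bounded degree, $\mathcal A=\mathrm{Id}+O(1/N)$.

Enlarge $T$ to a set $T'$ with exactly $k$ coordinates in each block. Then $E[W\mid X_{T'}]=(\mathcal AW)(y)$, where $Ny_b\sim\chi_k^2$. By Jensen's inequality,

$$
\|E[W\mid X_T]-v\|\le\|(\mathcal AW)(y)-v\|.\tag{14}
$$

A monomial of degree $i$ in $y$ has norm $O(N^{-i})$.

Finally, let $[\cdot]$ denote truncation to degree $2r$, and put $\Pi=\prod_{b\le k+1}(1+w_b)$. On polynomials of degree at most $2r$, the map

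$$
R\mapsto[\mathcal A(\Pi R)]\tag{15}
$$

is within $O(1/N)$ of $R\mapsto[\Pi R]$. The latter map is invertible and fixes homogeneous polynomials of degree $2r$.

### C.3 Proof of Proposition C.1 for odd $\ell$

Here $2r=\ell-1$. By (15), the equation $[\mathcal A(\Pi R)]=1$ has a solution $R=R_0+O(1/N)$. Write $R=\sum q_c^2$. Take the forms of Lemma C.2 on $k+1$ blocks, and set

$$
F=\sum_cq_c(w)P_c,\qquad W=\Pi R.\tag{16}
$$

The degree of $F$ is at most $k+1+2r=k+\ell$, and $\|F\|\le C$.

The set $T$ misses some block, and $F$ is odd in that block. So $E[F\mid X_T]=0$. By (12), $E[F^2\mid X_T]=E[W\mid X_T]$. The polynomial $\mathcal AW-1$ has bounded coefficients and no terms of degree below $\ell$. Thus (14) gives (11).

Since $\partial_jw_b=2X_j/N$ for $j$ in block $b$, hypercontractivity gives

$$
\partial_jF=\sum_cq_c(0)\partial_jP_c+O_{L^2}(1/N).
$$

By (13) and $R(0)\to1$, we get $\|\partial_jF\|^2=(1+o(1))/N$. ∎

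### C.4 Proof of Proposition C.1 for even $\ell\ge4$

Now $2r=\ell-2$, and the preceding construction leaves terms of degree $\ell-1$. We cancel them using forms on only $k$ blocks.

**Correction polynomials.** The monic orthogonal polynomials of $w_b$ are rescaled Laguerre polynomials. With $a=N/2$, they satisfy

$$
L_{i+1}=(w_b-2i/a)L_i-i(i+a-1)a^{-2}L_{i-1}.
$$

Hence $L_i=w_b^i+O(1/N)$ coefficientwise, and $\|L_i\|^2=i!(2/N)^i(1+O(1/N))$.

Let $w=(w_1,\dots,w_{k+1})$. For each exponent $c$ of total degree $r$, let $O_c$ be $\prod_bL_{c_b}(w_b)$, rescaled to have norm $N^{-r/2}$. Then $O_c=o_c+O(1/N)$, where $o_c$ is a fixed positive multiple of $w^c$.

Put $G=\gamma^2\sum o_c^2$. Fix $\gamma>0$ so small that $R_\infty=R_0-G$ is interior. Then

$$
\Pi R_\infty=1-G+Z+(\text{terms of degree at least }\ell),
$$

where $Z$ is homogeneous of degree $2r+1$.

Every monomial of $Z$ is divisible by a monomial of degree $r$. So there are homogeneous polynomials $\tilde o_c$ of degree $r+1$ with $2\gamma\sum o_c\tilde o_c=-Z$. Obtain $\tilde O_c$ from $\tilde o_c$ by replacing each monomial with the corresponding product of the $L_i$.

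With $k$ further variables $w'$, put

$$
a_c=\gamma O_c(w)\Big(1-\frac12\sum_{b\le k}w'_b\Big)+\tilde O_c(w).
$$

The $O_c$ are orthogonal and have equal norms. They are also orthogonal to all the $\tilde O_c$. Rotate the vector $(a_c)$ by an orthogonal matrix that diagonalizes the Gram matrix of $(\tilde O_c)$. This preserves $\sum a_c^2$. Since $r\ge1$, for every $w'$ we then have

$$
E_wa_c=0,\qquad E_w[a_ca_{c'}]=0\quad(c\ne c').\tag{17}
$$

Also $\|a_c\|_4=O(N^{-1/2})$.

**The variance polynomial.** For $R(w,w')$ of degree at most $2r$, define

$$
W=\Pi R+\prod_{b\le k}(1+w_b')\sum_ca_c^2.
$$

Up to coefficients of size $O(1/N)$ and terms of degree at least $\ell$, the second summand equals $G-Z$. Using (15), choose $R$ so that

$$
[\mathcal AW]=1+\frac DN\sum_{b\le k}\big((w'_b)^{2r}-w_b^{2r}\big),\tag{18}
$$

where $D$ is a large constant. Then

$$
R=R_\infty+\frac DN\sum_{b\le k}\big((w'_b)^{2r}-w_b^{2r}\big)+O(1/N+D/N^2),
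$$

with an implied constant independent of $D$.

Thus $R$ is the sum of two polynomials. One involves only $w$ and is within $O(D/N)$ of $R_\infty$. The other is

$$
\frac DN\Big(1+\sum_{b\le k+1}w_b^{2r}+\sum_{b\le k}(w'_b)^{2r}+O(1/D+1/N)\Big).
$$

By Section C.2, both are sums of squares if first $D$ and then $N$ are large. Write $R=\sum q_c^2$. Since $R=R_\infty+O(1/N)$, the coefficients of degree $\ell-1$ in $\mathcal AW$ are $O(1/N)$.

**Assembly.** Take $k+2$ groups, indexed cyclically by $i$, each with $k+1$ blocks. Let $\mathcal C_i$ consist of block $b$ of group $i+b$, for $1\le b\le k$. The sets $\mathcal C_i$ are disjoint.

Let $w^{(i)}$ and $w'^{(i)}$ be the variables $w_b$ of group $i$ and of $\mathcal C_i$. Let $P_{i,c}$ and $P'_{i,c}$ be the forms of Lemma C.2 on these two sets of blocks. Define $F=\sum_i(F_i+F_i')$, where

$$
F_i=\sum_cq_c(w^{(i)},w'^{(i)})P_{i,c},\qquad F'_i=\sum_ca_c(w^{(i)},w'^{(i)})P'_{i,c}.
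$$

Its degree is at most $k+2(r+1)=k+\ell$, and $\|F\|\le C$. Fix $|T|\le k$.

*Each summand has conditional mean zero.* For $F_i$ this follows from oddness in a missed block. The same applies to $F_i'$ unless $T$ lies entirely in $\mathcal C_i$. In that case it follows from (17).

*Distinct summands are conditionally orthogonal.* Their product is odd in each block of the symmetric difference of the block sets of their forms. Each $\mathcal C_i$ meets each group in at most one block. So this difference has more than $k$ blocks, and $T$ misses one of them, except for $F_i'F_{i+1}$ when $k=1$.

In the exceptional case, oddness still applies unless $T$ lies in group $i+1$. If it does, integrate over group $i$. The polynomial $F_{i+1}$ does not involve that group, so (17) gives zero.

*The second moment is given by $W$.* For $F_i^2$, and for the diagonal terms of $(F_i')^2$, use (12). The off-diagonal terms of $(F_i')^2$ vanish by (12) unless all of $T$ lies in $\mathcal C_i$, and then they vanish by (17). Therefore

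$$
E[F^2\mid X_T]=E\Big[\sum_iW(w^{(i)},w'^{(i)})\,\Big|\,X_T\Big].
$$

The terms containing $D$ in (18) cancel when summed over $i$. What remains of $\mathcal A\sum_iW-(k+2)$ has coefficients $O(1/N)$ in degree $\ell-1$, and bounded coefficients in higher degrees. Thus (14) gives (11) with $v=k+2$.

Finally, let $j$ lie in group $i$. As in Section C.3, $\|\partial_jF_i\|^2=(1+o(1))/N$. The derivative of every other summand has norm $O(1/N)$. ∎

## D Proof of Theorem 4.1

Let $N$ be the largest power of two with $(k+1)(k+2)N\le s$. The number $\ell$ in (1) is never $2$, and $k+\ell\le d$. Take $F$ from Proposition C.1 and set $f=\sqrt{2N}\,\alpha F$. This polynomial satisfies Condition 3 with $V=C\sqrt s\,\alpha$.

After division by $\sigma$, the response is $\beta F+\epsilon$, with $\beta=\sqrt{2N}\alpha/\sigma$ and standard Gaussian $\epsilon$. We show that the left side of (10) is at most

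$$
C\min(1,\beta^2)N^{-\ell}.\tag{19}
$$

The inverse square of (19) has order $s^{2\ell-2}(s+\sigma^2/\alpha^2)^2$. The theorem then follows from Lemma B.1 with $B=C\beta^2$.

Let $\varphi$ be the standard normal density. We use the standard expansion of a Gaussian mixture (see, e.g., [19]). For bounded $Z$, the density of $Z+\epsilon$ divided by $\varphi$ is

$$
\sum_{i\ge0}\frac{EZ^i}{\sqrt{i!}}\,h_i.\tag{20}
$$

### D.1 Weak signals

Under (a), $\beta\le N^{-\ell}$. Take $\pi=N(0,1+\beta^2v)$. For large $N$, its density ratio to $\varphi$ is at least $1/2$. In $L^2(\varphi)$ this ratio equals $1+\beta^2vh_2/\sqrt2+O(\beta^4)$.

Replace $\beta F$ by $Z=\beta F\,\mathbf 1\{|\beta F|\le1\}$. This changes the joint law by Hellinger distance at most $(2\beta^6EF^6)^{1/2}\le C\beta^3$.

Now apply (20) conditionally on $X_T$. The terms with $i\ge3$, and the effect of truncation on the terms $i=1,2$, have total norm at most $C\beta^3E[|F|^3\mid X_T]$. Squared Hellinger distance is at most the chi-squared divergence. Averaging over $X_T$ and using (11), we bound the left side of (10) by

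$$
C\beta^2\|E[F^2\mid X_T]-v\|+C\beta^3\le C\beta^2N^{-\ell}.
$$

This proves (19) under (a).

### D.2 All noise levels for $k=1$ and even $d$

Here $\ell=d-1$ is odd. We use (16) with different forms. Let

$$
\Gamma_c=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(c-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I,\qquad P_c=\frac{x_1^T\Gamma_cx_2}{\sqrt N},
$$

where the identity factor makes each $\Gamma_c$ an $N\times N$ matrix. These standard Clifford matrices are symmetric, orthogonal and anticommuting. So $\sum q_c\Gamma_c$ is $(\sum q_c^2)^{1/2}$ times an orthogonal matrix. By polarization, (12) holds for $|T|\le1$, and Section C.3 applies unchanged.

The direction of the block not containing $j$ is uniform on the sphere. Hence, given $(X_j,u)$, the variable $F$ has the law of $\sqrt W\omega$. Here $\omega$ is an independent coordinate of a uniform point on the sphere of radius $\sqrt N$. By Jensen's inequality, its even moments are at most the standard Gaussian ones.

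We also have

$$
\|W-1\|_4\le CN^{-\ell/2}.\tag{21}
$$

To see this, rescale the variables by $\sqrt N$. The coefficients of $\mathcal AW-1$ become $O(N^{-\ell/2})$. The operator $\mathcal A$ becomes the identity plus a bounded operator that lowers degree, so its inverse is bounded. Since $\sqrt Nw$ has bounded moments, (21) follows.

Consider densities $p_z$, a point $t$ in an interval $I$, and a set $\mathcal Y$. Suppose that for all $z\in I$,

$$
\int_{\mathcal Y}\frac{(\partial_z^ip_z)^2}{p_t}\le C\quad(i=1,2),\qquad\int_{\mathcal Y^c}p_z\le\varepsilon_0.\tag{22}
$$

Suppose also that $tW\notin I$ implies $|tW-t|\ge1/10$. Let $Y'$ have conditional density $p_{tW}$ given $(X_j,u)$.

Replace $tW$ by $t$ whenever it falls outside $I$. This happens with probability at most $Ct^4\|W-1\|_4^4$, and it changes $tW$ by at most $10t^2(W-1)^2$. A second-order Taylor expansion in $L^2(\mathcal Y,1/p_t)$ then gives

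$$
\begin{aligned}
\mathrm{hel}\big(\mathrm{law}(X_j,Y'),N(0,1)\otimes p_t\big)
&\le C\big(t\|E[W-1\mid X_j]\|+t^2\|W-1\|_4^2+\sqrt{\varepsilon_0}\big)\\
&\le C(t+t^2)N^{-\ell}+C\sqrt{\varepsilon_0}.
\end{aligned}\tag{23}
$$

*Case $\beta^2\le1/4$.* Let $p_z$ be the density of $\sqrt z\,\omega+\epsilon$. Take $t=\beta^2$, $I=[0,1/2]$ and $\mathcal Y=\mathbb R$.

By (20), $p_z/\varphi$ is a power series in $z$. Its coefficients have $L^2(\varphi)$ norms $E\omega^{2i}/\sqrt{(2i)!}\le1$. Symmetry and Jensen's inequality give $p_t/\varphi\ge\exp(-t/2)$. Thus (22) holds with $\varepsilon_0=0$, and (23) gives (19).

*Case $\beta^2>1/4$.* Let $p_z$ be the density of $\sqrt z\,\omega$:

$$
p_z(y)=c_Nz^{-1/2}\Big(1-\frac{y^2}{Nz}\Big)_+^{(N-3)/2}.
$$

Take $t=1$, $I=[0.9,1.1]$ and $\mathcal Y=\{y^2\le N/4\}$. On this range,

$$
\partial_z\log p_z=-\frac1{2z}+\frac{(N-3)y^2}{2z(Nz-y^2)}.
$$

This has absolute value at most $1+y^2$, and its derivative in $z$ is $O(1+y^2)$. Hence

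$$
|\partial_z^ip_z|/p_1\le C(1+y^2)^2\exp(y^2/10)\qquad(i=1,2).
$$

The moment bound on $\omega$ gives $E[(1+\omega^2)^4\exp(\omega^2/5)]\le C$. So (22) holds with $\varepsilon_0=C\exp(-cN)$, and (23) bounds the distance for $(X_j,F)$ by $CN^{-\ell}$. Scaling and adding independent noise cannot increase Hellinger distance. This proves (19) under (b). ∎
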